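# The Price of Reference-Data-Free Federated Learning over Heterogeneous Data: Ensemble Size Times Communication Is the Dual VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble distillation copes with heterogeneous data in federated learning (FL) by using a public reference dataset, and several recent schemes try to replace that dataset with the clients' own data. In this work, we determine what this replacement costs for every finite class of binary classifiers. Let $s$ be the number of bits in one model and $d^*$ the dual VC dimension of the class, and fix the accuracy and the number of network sectors. With a reference dataset, $O(s)$ bits of communication suffice. Without one, we prove that every protocol that communicates $C$ bits and outputs a $B$-bit global predictor has $BC=\Omega(d^*)$. This holds for any form of predictor and any number of rounds, even if some model fits all the data perfectly. We then develop Federated Balanced Gating (FedBAG), which attains this trade-off for every class up to factors polynomial in $s$. Up to such factors, learning therefore costs $\sqrt{d^*}$ bits if the output may be an ensemble and $d^*$ bits if it must be a single model. Both can be exponential in $s$.

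## 1. Introduction

Distillation on a reference dataset is a standard remedy for data heterogeneity in FL [12, 13]. The reference inputs should resemble the pooled client data, and such inputs are often hard to obtain. This has led to schemes that distill on generated data [19] or on the clients' local data [2, 8]. In particular, Chowdhury et al. [8] proposed FedHEAD, in which a random leader in each network sector distills the sector's ensemble on its own dataset. They observed that it often does as well as distillation on a reference dataset.

This raises the question of whether reference data are dispensable in general. The analysis in [8] does not settle it, since it assumes that the distillation loss is uniformly close to the true loss. A negative answer must rule out all protocols, including those that output large ensembles or predictors outside the model class. We know of no earlier lower bound for such protocols, at constant accuracy, that is superpolynomial in the model size. Meanwhile, the known protocols for general classes transmit examples [3, 9, 11]. Appendix A reviews this literature.

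In this paper, we show that the answer is governed by one combinatorial parameter, the dual VC dimension $d^*$. Our contributions are the following:

- We prove that, without reference data, the communication times the size of the global predictor is $\Omega(d^*)$. Hence $\Omega(\sqrt{d^*})$ bits are needed just to beat random guessing by a constant. For decision stumps on $n$ features, removing the reference dataset raises the cost from $O(\log n)$ to $\Omega(\sqrt n)$.

- We propose FedBAG, which matches this bound for every class and every ensemble size, up to factors polynomial in the model size. It competes with the best centrally trained model under arbitrary heterogeneity and label noise. With a large ensemble, it reduces the dependence on $d^*$ from linear, the cost of transmitting examples, to a square root.

- We extend the lower bound to large models. Decision trees with $2t$ leaves on about $n$ features need $\Omega(t\sqrt n)$ bits, although one tree has only $O(t\log(nt))$ bits.

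## 2. Preliminaries

We consider a server and $M\ge2$ sectors. As in [8], only traffic that leaves a sector is charged, so each sector acts as one party. Flat FL is the case of one client per sector. Sector $m$ knows a distribution $\mathcal D_m$ on $\mathcal X\times\{\pm1\}$, such as the empirical distribution of its clients' data. The weights $p_m>0$ are public and sum to one, and $\mathcal D=\sum_m p_m\mathcal D_m$. The global loss of a predictor $f:\mathcal X\to[-1,1]$ is

$$\mathcal L(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\frac{1-yf(x)}2. \tag{1}$$

This is the expected classification error when $f$ is thresholded at a uniform point of $[-1,1]$.

Let $\mathcal H$ be a finite class of models $h:\mathcal X\to\{\pm1\}$. We write $\mathcal L^*=\min_{h\in\mathcal H}\mathcal L(h)$ and call $s=\lceil\log_2(2|\mathcal H|)\rceil$ the *model size*.

A *reference-free protocol* is any interactive protocol with public and private randomness and unrestricted local computation. Every message is visible to all parties. Relaying messages through the server would change the cost by a factor of at most $M$. The server has no data and outputs a predictor $f$ determined by the transcript and the public randomness. We use three measures:

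- The *cost* $C$ is the maximum number of bits sent.
- The *output size* is at most $B\ge1$ if, for each value of the public randomness, there are at most $2^B$ possible outputs.
- The protocol is *$\epsilon$-accurate* if $\mathbb E\mathcal L(f)\le\mathcal L^*+\epsilon$ for all weights and distributions.

**Definition 1 (Dual VC dimension)** *The dual VC dimension $d^*$ of $\mathcal H$ is the largest $n$ for which there are $h_1,\dots,h_n\in\mathcal H$ such that $(h_1(x),\dots,h_n(x))$ takes all $2^n$ values as $x$ ranges over $\mathcal X$.*

We assume $d^*\ge1$. Decision stumps on $n$ Boolean features have $d^*=n$ and $s=O(\log n)$. Weight sharing has the same effect. For example, one convolutional filter followed by max pooling can test whether a given $k$-bit word occurs in a text. These tests have $s=O(k)$, and $d^*\ge n$ on texts of up to $n\le2^k$ words.

We identify inputs on which all models agree. The Sauer–Shelah lemma then gives $|\mathcal X|\le(|\mathcal H|+1)^{d^*}$, so

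$$\ln|\mathcal X|\le s\,d^*. \tag{2}$$

For a measure $\nu$ and a function $g$ on $\mathcal X$, we write $\nu g=\sum_x\nu(x)g(x)$. Entropy $\mathrm{Ent}$, divergence $\mathrm{KL}$ and mutual information $I$ are in nats.

Appendix B gives two elementary baselines for fixed $M$ and $\epsilon$. Transmitting examples costs $O(s^2d^*)$ bits. If all parties see a small unlabeled sample from $\mathcal D$, then $O(s)$ bits suffice. Both baselines output a single model.

## 3. Proposed Federated Balanced Gating and Its Optimality

We first describe FedBAG and bound its cost. We then state the matching lower bound and its extension to large models.

### 3.1. Description of FedBAG Algorithm

FedBAG trains a gate that guesses where an input came from. The data that the gate confuses between two sectors look alike to the tests that these sectors propose. We use this likeness to move synthetic versions of the confused data at a fraction of their usual cost. Algorithm 1 in Appendix C lists all steps.

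**Generator and critic.** Let $\mathcal G=\{\pm h:h\in\mathcal H\}$, and set $\delta=\epsilon/8$, $\lambda_1=\delta/s$ and $\lambda_2=\delta/(sd^*)$. For a distribution $P$ on $\mathcal X$, consider

$$\Psi_P(G,\sigma)=\sum_{g\in\mathcal G}\sigma(g)\,(Pg-Gg)+\lambda_1\mathrm{Ent}(\sigma)-\lambda_2\mathrm{Ent}(G), \tag{3}$$

where $G$ and $\sigma$ are distributions on $\mathcal X$ and $\mathcal G$, respectively. This function is continuous, strictly convex in $G$ and strictly concave in $\sigma$. It thus has a unique saddle point $(G_P,\sigma_P)$, whose parts we call the *generator* and the *critic* of $P$. A sector that knows $P$ computes them without communication.

**Gate balancing phase.** A *cell* is a sector-label pair $c=(m,y)$ of positive probability. Its owner is sector $m$, and its measure is $\mu_c(x)=p_m\mathcal D_m(x,y)$. Let $\mathcal S$ be the set of cells. A *gate* $q$ assigns to each input $x$ a positive probability vector $(q_c(x))_{c\in\mathcal S}$. The part of cell $c$ that is routed to cell $c'$ is

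$$\nu_{cc'}(x)=q_{c'}(x)\mu_c(x),\qquad w_{cc'}=\nu_{cc'}1,\qquad P_{cc'}=\nu_{cc'}/w_{cc'}. \tag{4}$$

The owner of $c$ knows these quantities, and hence the generator $G_{cc'}$ and critic $\sigma_{cc'}$ of $P_{cc'}$.

The gate starts uniform. In each step, a random pair of cells $\{c,c'\}$ is selected. A test $g$ is drawn from one of the critics $\sigma_{cc'},\sigma_{c'c}$, or is set to the constant $1$. For a step size $|\eta|\le1/2$, the two coordinates are updated simultaneously:

$$q_c\leftarrow q_c(1+\eta q_{c'}g),\qquad q_{c'}\leftarrow q_{c'}(1-\eta q_cg). \tag{5}$$

This preserves positivity and the sum $q_c+q_{c'}$. The phase stops after a random number of steps smaller than a parameter $K$.

**Synthetic transfer phase.** We repeatedly draw an ordered pair $(c,c')$ with probability $w_{cc'}$. The owner of $c$ conveys a sample of $G_{cc'}$, with the label of $c$, to the owner of $c'$. The receiver uses its own generator $G_{c'c}$ as side information, so the cost is about $\mathrm{KL}(G_{cc'}\|G_{c'c})$. Finally, each cell $c$ fits a model $h_c$ to the samples routed to it, and the server outputs the ensemble

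$$f(x)=\sum_{c\in\mathcal S}q_c(x)h_c(x). \tag{6}$$

### 3.2. Communication Analysis of FedBAG

**Theorem 2** *For every finite class $\mathcal H$, integer $K\ge1$ and $\epsilon\in(0,1/2)$, FedBAG is $\epsilon$-accurate. Its output is built from at most $K+2M$ models and has size $O((K+M)s+K\log(2K))$. The expected number of bits sent is*

$$O\left(K(s+\log K)+\frac{M^3s^3\log M}{\epsilon^4}\cdot\frac{d^*}{K}+\frac{Ms}{\epsilon^2}\log\frac M\epsilon\right). \tag{7}$$

*For $K=\lceil M^{3/2}s\sqrt{d^*}/\epsilon^2\rceil$, this is $O\big(M^{3/2}\epsilon^{-2}\log(M/\epsilon)\,s^2\sqrt{d^*}\big)$.*

The proof, in Appendix E, rests on a stability property of (3). The divergence between two generators is controlled by the *squared* discrepancy of their data, averaged over their own critics. The same quantity bounds from below the progress of one gate update. Hence $K$ updates reduce the divergence by a factor of order $K$.

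### 3.3. Matching Lower Bound

**Theorem 3** *Let $\mathcal H$ be any finite class and $\gamma\in(0,1/2]$. Suppose that a reference-free protocol with cost $C$ and output size $B$ satisfies $\mathbb E\mathcal L(f)\le\frac12-\gamma$ whenever $\mathcal L^*=0$. Then*

$$B\,(C+2)\ge\frac{\gamma^4d^*}{2500},\qquad\text{and regardless of }B,\qquad C+2\ge\frac{\gamma^2\sqrt{d^*}}{50}. \tag{8}$$

The proof is in Appendix F. Together, the two theorems determine the whole trade-off.

**Corollary 4** *Fix $M\ge2$ and $\epsilon\in(0,1/2)$. Let $C^*(B)$ be the least cost of an $\epsilon$-accurate reference-free protocol with output size at most $B$. There are $c_1,c_2>0$, depending only on $M$ and $\epsilon$, such that for every finite class and every $B\ge s$,*

$$c_1\left(\sqrt{d^*}+\frac{d^*}B\right)-2\;\le\;C^*(B)\;\le\;c_2\left(s^2\sqrt{d^*}+s^4\frac{d^*}B\right). \tag{9}$$

*In particular, a family of classes can be learned without reference data using $\mathrm{poly}(s)$ bits if and only if $d^*\le\mathrm{poly}(s)$.*

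**Remark 5** *The hard instances have pure label skew, with one label per sector. Theorem 3 covers generator-based schemes and any public dataset that is independent of the clients' distributions. It also holds, with $\gamma/2$ in place of $\gamma$ in (8), for minimizing the empirical loss on two datasets of any size $n_0\ge B/\gamma^2$. For constant $\gamma$, a scheme that exchanges $O(1)$ models per round and outputs one model, as FedHEAD does for fixed $M$, needs $\Omega(d^*/s^2)$ rounds in the worst case.*

### 3.4. Extension to Large Models

Since $d^*$ is at most the number of bits in an input, Theorem 3 is informative when inputs are longer than models. The obstruction also occurs for models that are much larger than their inputs.

**Theorem 6** *Let $t$ be a power of two, and let $\mathcal H$ be the decision trees with at most $2t$ leaves on $n+\log_2t$ Boolean features. Every $\frac18$-accurate reference-free protocol satisfies $(B+t)(C+t)=\Omega(t^2n)$. In particular, $C=\Omega(t\sqrt n)$ once $n$ exceeds an absolute constant.*

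The proof is in Appendix G.

## 4. Conclusion

We have characterized the communication needed for FL without reference data for every finite class of binary classifiers, up to factors polynomial in the model size. A public reference dataset can save an exponential amount of communication, and no reuse of local data recovers this saving. An ensemble recovers part of it, and the smaller the final predictor must be, the more the sectors must communicate.

Several questions remain. Our bounds do not match in their dependence on $s$, $M$ and $\epsilon$. FedBAG may need exponential local computation, and we claim no privacy guarantee for it. Finally, we have not determined the value of a reference dataset that only the server can see.

# Supplementary Material

## Appendix A. Related Works

**Distillation with and without reference data.** FedMD [12] and FedDF [13] transfer knowledge on a reference dataset, while FedGen [19] and FedHEAD [8] avoid one. Afonin and Karimireddy [2] asked for a model-agnostic protocol that needs no public data. For kernel regression, they showed that natural distillation schemes lose accuracy under heterogeneity and that an infinite ensemble can repair the loss. Their negative results concern specific schemes, whereas ours cover all protocols.

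**Communication complexity of learning.** The protocols for general classes in [3, 9, 11] send examples, which gives bounds linear in $d^*$ when bits are counted. Separations between proper and improper learning appear in [3, 11]. In [11] an example has unit cost, so every finite class is cheap at constant accuracy. The lower bound of [6] for improperly learning halfspaces is of the order of the model size. For $\ell_1$-bounded linear models, communication logarithmic in the dimension suffices when all machines sample the same distribution [1]. Theorem 3 shows that this fails under heterogeneity, even if one feature determines the label.

**Origins of the techniques.** Weighting local models by the likely source of the input goes back to [15] and is used for FL in [17]. The potential argument in Lemma 9 is of the boosting type found in [18]. The saddle point of (3) is a quantal response equilibrium [16] of the game used for synthetic data release in [10]. Lemma 8 is due to [7]. Lemma 10 is a strong data processing argument in the spirit of [5], and Lemma 11 adapts the proof of the $\ell_\infty$ gap lower bound in [4]. To our knowledge, the new steps are the use of pairwise gate balancing to compress synthetic samples, and the martingale instance that turns the gap bound into a bound against arbitrary predictors.

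## Appendix B. Naive Schemes with and without Reference Data

We claim no novelty for these baselines. The second follows the idea of reweighting public data to match private statistics [14].

**Transmitting examples.** Draw $O(s/\epsilon^2)$ examples from $\mathcal D$, each from a sector chosen with probability $p_m$, and send them to the server. Empirical risk minimization is $\epsilon$-accurate by Hoeffding's inequality. By (2), the cost is $O(s^2d^*/\epsilon^2)$.

**Labeling a reference dataset.** Suppose that all parties see $r=\lceil8Ms/\epsilon^2\rceil$ independent unlabeled inputs $x_1,\dots,x_r$ from $\mathcal D$. Sector $m$ sends the vector $u_m\in\{-1,0,1\}^r$ that minimizes

$$\Delta_m=\max_{h\in\mathcal H}\Big|\frac1r\sum_{i=1}^ru_{mi}h(x_i)-p_m\mathbb E_{\mathcal D_m}[yh(x)]\Big|.$$

Each $x_i$ has a hidden sector $m_i$ and label $y_i$, so one candidate is $u_{mi}=y_i\mathbb 1(m_i=m)$. For this candidate, symmetrization and the maximal inequality for Rademacher sums give $\mathbb E\Delta_m\le2\sqrt{2sp_m/r}$. Hence $\sum_m\mathbb E\Delta_m\le\sqrt{8Ms/r}\le\epsilon$.

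The server outputs the model that maximizes $\sum_{m,i}u_{mi}h(x_i)$. Its excess loss is at most $\sum_m\Delta_m$. This takes one round and $O(M^2s/\epsilon^2)$ bits.

## Appendix C. FedBAG Algorithm

**Algorithm 1** FedBAG

1. **Initialize.** Each sector announces its cells. Set $q_c\equiv1/|\mathcal S|$ and $T=\lceil4Ms/\epsilon^2\rceil$. Publicly draw $K'$ uniformly from $\{0,\dots,K-1\}$.
2. **Repeat $K'$ times**, computing (4) from the current gate:
   - Publicly draw a uniform pair $\{c,c'\}$ of distinct cells.
   - With probability $1/4$, the owner of $c$ announces $g\sim\sigma_{cc'}$. With probability $1/4$, the owner of $c'$ announces $g\sim\sigma_{c'c}$. Otherwise $g\equiv1$.
   - The owners announce $\nu_{cc'}g$, $\nu_{c'c}g$, $w_{cc'}$ and $w_{c'c}$, each to within $1/K$. This gives estimates $\hat S$ and $\hat W$ of $S=\nu_{cc'}g-\nu_{c'c}g$ and $W=w_{cc'}+w_{c'c}$.
   - All parties apply (5) with the smallest $\eta\in[-\frac12,\frac12]$ that maximizes $\eta\hat S-\eta^2\hat W$.
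3. **Repeat $T$ times**, independently:
   - Publicly draw a sector $m$ with probability $p_m$. It privately draws $(x,y)\sim\mathcal D_m$ and $c'\sim q(x)$, and announces $c=(m,y)$ and $c'$.
   - It conveys a sample of $G_{cc'}$ to the owner of $c'$ by Lemma 8, with side information $G_{c'c}$ and error $\delta$. The receiver stores $(c',\hat x,y)$, where $\hat x$ is the decoded input.
4. **Output.** The owner of each cell $c$ announces a model $h_c$ that maximizes $\sum y\,h(\hat x)$ over the stored triples $(c,\hat x,y)$. The server outputs (6).

## Appendix D. Communication Cost and Proof of Corollary 4

Table 1: Total communication in bits for fixed $M$ and $\epsilon$.

| Public reference data | Output | Lower bound | Upper bound |
|---|---|---|---|
| ✓ | Single model | – | $O(s)$ |
| ✗ | Any predictor | $\Omega(\sqrt{d^*})$ | $O(s^2\sqrt{d^*})$ |
| ✗ | Single model | $\Omega(d^*/s)$ | $O(s^2d^*)$ |

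The lower bound in (9) is Theorem 3 with $\gamma=\frac12-\epsilon$.

For the upper bound, run FedBAG with accuracy $\epsilon/2$. Stop with output $f\equiv0$ if it exceeds $2/\epsilon$ times the bound (7). By Markov's inequality, the resulting protocol is $\epsilon$-accurate.

Since $d^*\le|\mathcal H|$, every $K\le\lceil s\sqrt{d^*}\rceil$ has $\log K=O(s)$. For such $K$, the output size is at most $c_0Ks$ for a constant $c_0$, and the cost is $O(Ks+s^3d^*/K)$. If $B\ge c_0s$, take $K=\min\{\lfloor B/(c_0s)\rfloor,\lceil s\sqrt{d^*}\rceil\}$. If $s\le B<c_0s$, transmit examples as in Appendix B. ■

## Appendix E. Proof of Theorem 2

### E.1. Generators

**Lemma 7** *Let $P,P'$ be distributions on $\mathcal X$, with generators $G,G'$ and critics $\sigma,\sigma'$. Then $|Ph-Gh|\le2\delta$ for all $h\in\mathcal H$, and*

$$\mathrm{KL}(G\|G')\le\frac{s^2d^*}{4\delta^2}\,V(P,P'),\qquad V(P,P'):=\mathbb E_{g\sim(\sigma+\sigma')/2}\,(Pg-P'g)^2. \tag{10}$$

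**Proof** Let $e_g$ be the point mass at $g\in\mathcal G$. The saddle point property gives $\Psi_P(G,e_g)\le\Psi_P(P,\sigma)$. By (2),

$$Pg-Gg\le\lambda_1\mathrm{Ent}(\sigma)+\lambda_2\mathrm{Ent}(G)\le\lambda_1s+\lambda_2sd^*=2\delta.$$

Since $\mathcal G$ is closed under negation, the first claim follows.

Each part of the saddle point is a best response to the other, so

$$\sigma(g)\propto\exp\Big(\frac{Pg-Gg}{\lambda_1}\Big),\qquad G(x)\propto\exp\Big(\frac{\sum_g\sigma(g)g(x)}{\lambda_2}\Big).$$

The same holds for $P'$. Write $v(g)=Pg-P'g$, and let $J(\rho,\rho')=\sum(\rho-\rho')(\ln\rho-\ln\rho')$ be the symmetrized divergence. Normalizing constants cancel in $J$, which gives

$$\lambda_1J(\sigma,\sigma')=\sum_g(\sigma-\sigma')(g)\,\big[v(g)-(Gg-G'g)\big],$$

$$\lambda_2J(G,G')=\sum_g(\sigma-\sigma')(g)\,(Gg-G'g).$$

Adding these identities yields

$$\lambda_1J(\sigma,\sigma')+\lambda_2J(G,G')=\sum_g(\sigma-\sigma')(g)\,v(g). \tag{11}$$

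The logarithmic mean is at most the arithmetic mean, so $J(\sigma,\sigma')\ge\sum_g2(\sigma-\sigma')^2/(\sigma+\sigma')$. By the Cauchy–Schwarz inequality, the right side of (11) is therefore at most

$$\sqrt{J(\sigma,\sigma')\,V}\le\lambda_1J(\sigma,\sigma')+\frac V{4\lambda_1}.$$

Hence $\mathrm{KL}(G\|G')\le J(G,G')\le V/(4\lambda_1\lambda_2)$, which is (10). ■

The next lemma is the sampling theorem of Braverman and Rao [7], which we quote without proof.

**Lemma 8** *Suppose that one party knows a distribution $G$ and another knows a distribution $G'$ on the same finite set. For every $\delta\in(0,1)$, there is a public-coin protocol with expected communication $O(\mathrm{KL}(G\|G')+\log(2/\delta))$, after which the first party holds $x\sim G$ and the second holds $\hat x$ with $\Pr(\hat x\ne x)\le\delta$.*

### E.2. Gate Balancing Phase

Define the imbalance of a gate by

$$\Gamma(q)=\sum_{c\ne c'}w_{cc'}V(P_{cc'},P_{c'c}),$$

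where the sum is over ordered pairs.

**Lemma 9** *The gate at the end of the balancing phase satisfies $\mathbb E\,\Gamma(q)\le128M^2(\ln(2M)+3)/K$.*

**Proof** Consider the potential $\Phi(q)=\sum_c\sum_x\mu_c(x)\ln q_c(x)$. It starts at a value of at least $-\ln(2M)$ and is never positive.

Fix one step, with pair $\{c,c'\}$ and test $g$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $q_c^2\le q_c$, the update (5) changes $\Phi$ by

$$\sum_x\mu_c\ln(1+\eta q_{c'}g)+\sum_x\mu_{c'}\ln(1-\eta q_cg)\ \ge\ \eta S-\eta^2W.$$

Let $\rho(g)=S/W\in[-1,1]$. The maximum of the right side over $|\eta|\le1/2$ is $W\rho(g)^2/4$. Rounding perturbs this objective by at most $3/(2K)$, uniformly in $\eta$. The chosen step therefore gains at least $W\rho(g)^2/4-3/K$.

By (4),

$$\rho(g)=\frac{P_{cc'}g-P_{c'c}g}2+\rho(1)\,\frac{P_{cc'}g+P_{c'c}g}2.$$

Hence $(P_{cc'}g-P_{c'c}g)^2\le8\rho(g)^2+8\rho(1)^2$. Averaging over the two critics shows that $V(P_{cc'},P_{c'c})\le16\,\mathbb E\rho(g)^2$, where $g$ is drawn as in Algorithm 1. Given the pair, the expected gain is thus at least $W\,V(P_{cc'},P_{c'c})/64-3/K$.

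There are at most $2M^2$ pairs, and $V$ is symmetric. So a step from the gate $q$ gains at least $\Gamma(q)/(128M^2)-3/K$ in expectation. Let $q^0,\dots,q^K$ be the gates obtained by running $K$ steps. Summing the gains gives

$$\sum_{k=0}^{K-1}\frac{\mathbb E\,\Gamma(q^k)}{128M^2}-3\le\ln(2M).$$

The lemma follows because $K'$ is uniform and independent of these steps. ■

### E.3. Overall Bounds

**Communication.** The balancing phase sends $O(K(s+\log K))$ bits. In one transfer, the pair $(c,c')$ has probability $w_{cc'}$. By Lemmas 7 and 8, the expected cost of a transfer, given the gate, is

$$O\big(\log(M/\epsilon)+s^2d^*\,\Gamma(q)/\epsilon^2\big).$$

Multiplying by $T$, applying Lemma 9 and adding $O(Ms)$ bits for steps 1 and 4 gives (7). Given the public randomness, the output is determined by the messages in steps 1, 2 and 4. This gives the stated output size.

**Accuracy.** Condition on the gate. For $\mathbf h=(h_c)\in\mathcal H^{\mathcal S}$, let $f_{\mathbf h}$ be the ensemble (6). Let $y_c$ be the label of cell $c$. Then

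$$A(\mathbf h):=\mathbb E_{\mathcal D}[yf_{\mathbf h}(x)]=\sum_{c,c'}w_{cc'}\,y_c\,P_{cc'}h_{c'}.$$

The stored triples $(c',\hat x,y)$ are i.i.d. Let $\tilde A(\mathbf h)$ and $\hat A(\mathbf h)$ be the true and empirical means of $y\,h_{c'}(\hat x)$. Replacing each $P_{cc'}$ by $G_{cc'}$ changes $A$ by at most $2\delta$, by Lemma 7. Decoding errors change it by at most another $2\delta$. Thus $|\tilde A-A|\le4\delta$.

There are at most $|\mathcal H|^{2M}$ tuples, so Hoeffding's maximal inequality gives

$$\mathbb E\max_{\mathbf h}\big(\hat A(\mathbf h)-\tilde A(\mathbf h)\big)\le2\sqrt{Ms/T}\le\epsilon.$$

Step 4 returns a maximizer $\hat{\mathbf h}$ of $\hat A$. Compare it with $\mathbf h^*=(h^*,\dots,h^*)$, where $h^*$ is a best model. We obtain $\mathbb EA(\hat{\mathbf h})\ge A(\mathbf h^*)-8\delta-\epsilon=A(\mathbf h^*)-2\epsilon$. Since $f_{\mathbf h^*}=h^*$, (1) gives $\mathbb E\mathcal L(f)\le\mathcal L^*+\epsilon$. ■

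## Appendix F. Proof of Theorem 3 and Remark 5

### F.1. The Hard Instances

Let $n=d^*$. By Definition 1, we may restrict the inputs to a copy of $\{0,1\}^n$ on which $\mathcal H$ contains every model $h_j(x)=2x_j-1$. For $a\in[0,1]^n$, let $P_a$ be the product distribution with mean $a$.

Sector 1, called Alice, has weight $1/2$ and holds $P_a$ with label $+1$. The other sectors, jointly called Bob, all hold $P_b$ with label $-1$. Then

$$\mathcal L(f)=\frac{1-\mathrm{Adv}(f)}2,\qquad\mathrm{Adv}(f)=\frac{P_af-P_bf}2.$$

Fix an integer $L\ge1$ and define the levels

$$\beta_\ell=\frac{1-\cos(\pi\ell/L)}2\ \ (0\le\ell\le L),\qquad\alpha_\ell=\frac{\beta_{\ell-1}+\beta_\ell}2\ \ (1\le\ell\le L),\qquad\alpha_{L+1}=1.$$

Regard $\beta_0,\alpha_1,\beta_1,\dots,\alpha_L,\beta_L,\alpha_{L+1}$ as the $2L+2$ distinct vertices of a path. Its edges, in order, are $e_0=(\alpha_1,\beta_0),\dots,e_{2L}=(\alpha_{L+1},\beta_L)$. We use two distributions over instances:

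- **Null**, with expectation $\mathbb E_0$. The pairs $E_j=(a_j,b_j)$ are independent uniform edges. Note the martingale property $\mathbb E_0[b_j\mid a_j]=a_j$.
- **Planted**, with expectation $\mathbb E_1$. Draw a null instance and replace $E_j$ by $(\alpha_{L+1},\beta_0)=(1,0)$ at a uniform coordinate $j$. Then $\mathcal L(h_j)=0$.

We show that no small predictor does well on null instances, and that no cheap protocol does much better on planted ones. Mutual information in the next two lemmas is under the null distribution.

### F.2. Proof of Theorem 3

**Lemma 10** *Let $f$ be a random predictor, jointly distributed with a null instance, and let $R$ be independent of the instance. Then*

$$\mathbb E_0\mathrm{Adv}(f)\le\frac\pi{2L}\sqrt{I(f;b\mid a,R)}.$$

**Proof** Condition on $(a,R)$ throughout, and put $\theta=\pi/(2L)$. Coordinates with $a_j=1$ have $b_j=1$ and can be ignored.

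If $a_j=\alpha_\ell$ with $\ell\le L$, then $b_j=a_j+\tau_j\xi_j$, where the $\xi_j$ are independent uniform signs. With $\varphi=(2\ell-1)\theta$, we have $\tau_j=\frac12\sin\varphi\sin\theta$ and $a_j=\frac12(1-\cos\varphi\cos\theta)$. Therefore

$$\frac{\tau_j^2}{a_j(1-a_j)}=\frac{\sin^2\varphi\sin^2\theta}{1-\cos^2\varphi\cos^2\theta}\le\theta^2. \tag{12}$$

Draw fresh samples $x\sim P_a$ and $x'\sim P_b$. Let $U_j=(f,\xi_{<j})$ and $u_j=\mathbb E[\xi_j\mid U_j]$. We bound $\mathrm{KL}$ by the $\chi^2$ divergence, and then use (12) and Pinsker's inequality:

$$I(U_j;x'_j)\le\frac{\tau_j^2\,\mathbb Eu_j^2}{a_j(1-a_j)}\le2\theta^2I(U_j;\xi_j).$$

The vector $x'_{<j}$ is obtained from $\xi_{<j}$ using independent noise. The chain rule and data processing thus give

$$I(f;x')\le\sum_jI(f,x'_{<j};x'_j)\le\sum_jI(U_j;x'_j)\le2\theta^2\sum_jI(U_j;\xi_j)=2\theta^2I(f;b).$$

By the martingale property, $x'$ has marginal law $P_a$. The sample $x$ has the same law and is independent of $f$. So $I(f;x')$ is exactly the divergence between the laws of $(f,x')$ and $(f,x)$.

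By Pinsker's inequality, the total variation distance between these laws is at most $\theta\sqrt{I(f;b)}$. Since $|f|\le1$, this bounds $\frac12\mathbb E[f(x)-f(x')]$. Averaging over $(a,R)$ with Jensen's inequality completes the proof. ■

**Lemma 11** *Let $Z_j$ be a uniformly chosen endpoint of the edge $E_j$, independently for each $j$. For any protocol with public randomness $R$, transcript $\Pi$ and output $f$,*

$$\mathbb E_1\mathrm{Adv}(f)-\mathbb E_0\mathrm{Adv}(f)\le24L\sqrt{\frac{I(\Pi;E\mid Z,R)+2}n}.$$

**Proof** Extend the protocol by two bits. Alice sends a bit of mean $(1+P_af)/2$, and Bob sends a bit of mean $(1+P_bf)/2$. Their difference lies in $[-1,1]$ and has expectation $\mathbb E\,\mathrm{Adv}(f)$.

Let $\Pi'$ be the extended transcript and $\mathcal I=I(\Pi;E\mid Z,R)+2$. Since the $E_j$ are independent given $(Z,R)$,

$$\sum_jI(\Pi';E_j\mid Z,R)\le I(\Pi';E\mid Z,R)\le\mathcal I. \tag{13}$$

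Fix $j$ and $\omega=(R,Z_{-j})$. For any level $\alpha$ of Alice and $\beta$ of Bob, let $\psi(\alpha,\beta)$ be the entrywise square root of the law of $\Pi'$, given $\omega$, when $E_j$ is set to $(\alpha,\beta)$. This is a unit vector.

Given $\omega$, one player's value is fixed in each of the other coordinates, so the players' remaining inputs are independent. The rectangle property of protocols then gives an entrywise factorization $\psi(\alpha,\beta)=X_\alpha Y_\beta$ with nonnegative factors.

*Null edges.* Let $\Lambda=\sum_{i=1}^{2L}\|\psi(e_i)-\psi(e_{i-1})\|$. The vectors of any two edges are within distance $\Lambda$.

The variable $Z_j$ equals the common endpoint of $e_{i-1}$ and $e_i$ with probability $1/(2L+1)$, and $E_j$ is then uniform on these two edges. For laws $Q,Q'$ with average $\bar Q$, the inequality $\mathrm{KL}(Q\|\bar Q)\ge\|\sqrt Q-\sqrt{\bar Q}\|^2$ gives

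$$\tfrac12\mathrm{KL}(Q\|\bar Q)+\tfrac12\mathrm{KL}(Q'\|\bar Q)\ge\tfrac14\big\|\sqrt Q-\sqrt{Q'}\big\|^2.$$

Therefore,

$$I(\Pi';E_j\mid Z,R)\ge\frac{\mathbb E_\omega\sum_i\|\psi(e_i)-\psi(e_{i-1})\|^2}{4(2L+1)}\ge\frac{\mathbb E_\omega\Lambda^2}{8L(2L+1)}.$$

With (13), this gives $\mathbb E_{j,\omega}\Lambda^2\le24L^2\mathcal I/n$ for uniform $j$.

*The planted pair.* For any levels $\alpha,\alpha',\beta,\beta'$, the factorization and the inequality $Y_\beta^2+Y_{\beta'}^2\ge2Y_\beta Y_{\beta'}$ give

$$\langle\psi(\alpha,\beta),\psi(\alpha',\beta)\rangle+\langle\psi(\alpha,\beta'),\psi(\alpha',\beta')\rangle\ge2\langle\psi(\alpha,\beta),\psi(\alpha',\beta')\rangle.$$

Since all these vectors have unit norm, it follows that

$$\|\psi(\alpha,\beta)-\psi(\alpha',\beta)\|^2\le2\|\psi(\alpha,\beta)-\psi(\alpha',\beta')\|^2.$$

Take $(\alpha,\beta)=e_0$ and $(\alpha',\beta')=e_{2L}$. Then $(\alpha',\beta)$ is the planted pair. Its vector is within $\sqrt2\Lambda$ of $\psi(e_0)$, and hence within $(1+\sqrt2)\Lambda$ of every $\psi(e_i)$.

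*Conclusion.* The total variation distance between two laws is at most the distance between their square roots. Given $\omega$, the null law of $\Pi'$ is a mixture over the edges. The two expected advantages therefore differ by at most

$$2(1+\sqrt2)\,\mathbb E_{j,\omega}\Lambda\le2(1+\sqrt2)\sqrt{24}\,L\sqrt{\mathcal I/n}\le24L\sqrt{\mathcal I/n}.\qquad■$$

We now finish the proof of Theorem 3. Planted instances have $\mathcal L^*=0$, so $\mathbb E_1\mathrm{Adv}(f)\ge2\gamma$. Also, $I(f;b\mid a,R)\le B$ and $I(\Pi;E\mid Z,R)\le C$. Lemmas 10 and 11 give

$$2\gamma\le\frac{\pi\sqrt B}{2L}+24L\sqrt{\frac{C+2}n}.$$

Choose $L=\lceil\pi\sqrt B/(2\gamma)\rceil$, so that the first term is at most $\gamma$. Since $B\ge1$ and $\gamma\le1/2$, we have $L\le(\pi+1)\sqrt B/(2\gamma)$. Hence

$$\gamma^2\le12(\pi+1)\sqrt{B(C+2)/n}\le50\sqrt{B(C+2)/n},$$

which is the first bound in (8). There are at most $2^C$ transcripts, so every protocol has output size at most $C+2$. Substituting this for $B$ gives the second bound. ■

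### F.3. Details of Remark 5

Public data that are independent of the instance can be included in $R$. The bound on rounds follows from (8) with $B=s$ and $O(s)$ bits per round.

For finite datasets, suppose that a protocol has expected empirical loss at most $\frac12-\gamma$ on all pairs of $n_0$-point datasets that some model fits perfectly. Given a planted instance, Alice and Bob privately sample such datasets and run the protocol. For each $R$ there are at most $2^B$ possible outputs. By Hoeffding's maximal inequality, the expected global loss exceeds the expected empirical loss by at most $\sqrt{B\ln2/(4n_0)}\le\gamma/2$. The proof of Theorem 3 then applies with $\gamma/2$.

## Appendix G. Proof of Theorem 6

Write an input as $(i,x)\in\{1,\dots,t\}\times\{0,1\}^n$. For each block $i$, independently draw an instance $E^i=(a^i,b^i)$ that is null or planted with probability $1/2$ each. Let $\chi_i$ be its planted coordinate, with $\chi_i=0$ for a null block. Define the endpoints $Z^i$ as in Lemma 11, with a dummy symbol at a planted coordinate.

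Alice's distribution has $i$ uniform, $x\sim P_{a^i}$ and label $+1$. Bob's has $i$ uniform, $x\sim P_{b^i}$ and label $-1$.

A tree with $2t$ leaves can read $i$ and then predict from the planted coordinate, or from coordinate 1 in a null block. Its expected loss is $1/4$. Hence a $\frac18$-accurate protocol has expected loss at most $3/8$, and its expected advantage, averaged over the blocks, is at least $1/4$.

The blocks are independent given $(Z,\chi,R)$, and also given $(a,\chi,R)$. Thus

$$\sum_iI(\Pi;E^i\mid Z,\chi,R)\le C,\qquad\sum_iI(f;b^i\mid a,\chi,R)\le B.$$

Let $C_i$ and $B_i$ be the $i$-th terms of these sums, conditioned further on $\chi_i=0$. This event has probability $1/2$, so $\sum_iC_i\le2C$ and $\sum_iB_i\le2B$.

Fix $i$. Apply Lemma 10 with $(R,\chi_{-i},a^{-i})$ in place of $R$. When block $i$ is null, the expected advantage of $f(i,\cdot)$ is at most $\frac\pi{2L}\sqrt{B_i}$.

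Next, treat $(R,\chi_{-i},Z^{-i})$ as public randomness. Given it, Alice and Bob can privately generate their inputs for all other blocks, which yields a protocol for block $i$ alone. By Lemma 11, planting block $i$ raises its expected advantage by at most $24L\sqrt{(C_i+2)/n}$.

Averaging over $i$ and the two cases, and applying Jensen's inequality, we obtain

$$\frac14\le\frac\pi{2L}\sqrt{\frac{2B}t}+12L\sqrt{\frac{2C/t+2}n}.$$

Choose $L=\lceil4\pi\sqrt{2B/t+1}\,\rceil$. The first term is then at most $1/8$, so $(B/t+1)(C/t+1)=\Omega(n)$. This is the first claim. Taking $B=C+1$ gives $C+t=\Omega(t\sqrt n)$, which implies the second. ■
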